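# TWENTY QUESTIONS WITH A MOVING TARGET: EXACT OPTIMALITY OF PROBABILISTIC BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A target performs a simple random walk on the line. After each step we may ask one yes/no question, whose answer is wrong with probability $\epsilon$. We show that the largest fraction of time for which any policy can name the target's exact position is $1-2\epsilon$. It is attained by probabilistic bisection, which here reduces to stepping in the direction of the last answer. On the $D$-regular tree, with $D$-ary questions, the value is $(1-D\epsilon)_+$. On the line, the same policy minimizes every even convex loss among policies that ask balanced questions. Among all policies, it minimizes the long-run absolute error if $\epsilon\le 1/6$, the number of noise-free questions needed to find the target if $\epsilon\le1/12$, the squared error if $\epsilon\le1/20$, and the posterior entropy if $\epsilon$ is small enough. These last results use potential functions whose expected change can be bounded without reference to the question asked.

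*Keywords:* twenty questions; bisection; tracking; random walk; dynamic programming; entropy loss; zero-delay coding

2020 Mathematics Subject Classification: Primary 60J20; Secondary 62C10; 90B40; 90C40; 94A29

## 1. Introduction

Suppose that a target moves at random, and that between its moves we may put one question to an oracle whose answers are noisy. How closely can the target be followed, and which questions should be asked?

For a target that stays still, Jedynak, Frazier and Sznitman [8] showed that every policy using the noisy channel at capacity is Bayes optimal for entropy loss. One such policy is Horstein's probabilistic bisection [7]. They asked what can be said about other losses, and named the mean squared error and the expected number of noise-free questions needed to finish the search. When the target moves, each loss has a smallest long-run average. This number is the value of a control problem whose state is an entire posterior distribution.

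We compute it for a simple random walk with steps $\pm\frac12$ and answers that are wrong with probability $\epsilon=1-q$. The optimal policy keeps an estimate, asks on which side of it the target lies, and moves the estimate one step in the reported direction. We call it the *follower*. In equilibrium it coincides with probabilistic bisection. Table 1 lists losses for which no policy does better, even if questions may concern the whole past trajectory.

| Loss | Optimal long-run average | Proved for |
|---|---|---|
| Probability of error | $2\epsilon$ | all $\epsilon<1/2$ |
| Absolute error | $2\epsilon q/(1-2\epsilon)$ | $\epsilon\le1/6$ |
| Noise-free questions | $q(1+2\epsilon)/(1-2\epsilon)$ | $\epsilon\le1/12$ |
| Squared error | $2\epsilon q/(1-2\epsilon)^2$ | $\epsilon\le1/20$ |
| Entropy | $\frac{2\epsilon q}{1-2\epsilon}\ln\frac q\epsilon-\ln(1-2\epsilon)$ | $\epsilon$ small enough |

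Table 1: Optimal values on the line. The follower attains all five.

For the probability of error we solve the problem on every regular tree. We also show, at every noise level, that the follower minimizes all even convex losses within the class of policies singled out in [8].

Earlier work on twenty questions with a moving target treats constant or piecewise constant velocities and determines asymptotic rates; see [9] and the survey [17]. Questions about directions in a graph are studied in [3], and [2] gives mistake bounds when the target changes over time. Walking in the direction of a noisy answer is a device used in [4] for a fixed target. Tracking a diffusing target from passive observations is studied in [12]. In signal processing, the follower on the line is the delta modulator; see for example [11].

Our problem is also that of coding a Markov source with zero delay over a channel with feedback. Walrand and Varaiya [16] reduced such problems to dynamic programs. They solved them for symmetric channels over which the source symbol can be sent uncoded, which is impossible here. Linear Gaussian models can be solved exactly [15]. For unstable sources over discrete channels, [10, 14] give conditions under which the error stays bounded.

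The closest ideas are the source–channel matching of [5] and its causal version in [6], where simple feedback schemes are shown to be optimal for costs constructed from them. Theorem 1 is a matching result of this kind, for the probability of error and with an almost sure converse. The other rows of Table 1 use a different method. We know of no earlier determination of any of these optimal values.

Sec. 2 sets up the model and computes the follower's posterior. Sec. 3 treats the probability of error, Sec. 4 balanced policies, and Sec. 5 the remaining rows of Table 1. Sec. 6 concludes.

## 2. Formulation of the problem

Let $(X_n)_{n\ge0}$ be a simple random walk on the infinite tree in which every vertex has degree $D\ge2$. The prior $p_0$ of $X_0$ is carried by one class of the bipartition of the tree. When $D=2$ we identify the tree with $\frac12\mathbb Z$ and assume $E[X_0^2]<\infty$. The possible values of each $X_n$ then form a lattice of unit spacing.

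At time $n\ge1$, after the target has moved, we ask a question with true answer

$$Z_n=\zeta_n(X_0,\dots,X_n,Y_1,\dots,Y_{n-1},R)\in\{1,\dots,D\},$$

where $R$ is an independent random seed. We observe $Y_n$. Independently of the past, it equals $Z_n$ with probability $q=1-\epsilon$, and each other symbol with probability $\epsilon/(D-1)$. We then form an estimate $\hat X_n$ from $Y_1,\dots,Y_n$.

A *policy* consists of the measurable functions $\zeta_n$ and the estimators. We write $p_n$ for the law of $X_n$ given $Y_1,\dots,Y_n$. Throughout, $0<\epsilon<1-1/D$ and

$$\theta=\frac{\epsilon}{(D-1)q}<1,\qquad \Lambda=\ln\frac1\theta .$$

The follower starts from a vertex $\hat X_0$ in the class of $X_0$. By parity, $X_n\ne\hat X_{n-1}$. It asks which neighbor of $\hat X_{n-1}$ lies on the path to $X_n$, and takes $\hat X_n$ to be the neighbor named by $Y_n$.

For $\epsilon<1/D$ and a vertex $v$, define

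$$\mu_v(x)=(1-D\epsilon)\,\theta^{\operatorname{dist}(x,v)/2}$$

for $x$ in the class of $v$, where dist is graph distance. There are $D(D-1)^{2k-1}$ vertices at distance $2k\geq2$ from $v$, from which one checks that $\mu_v$ is a probability distribution.

**Lemma 1.** *Let $\epsilon<1/D$ and use the follower.*

(a) *If $p_0=\mu_{\hat X_0}$, then $p_n=\mu_{\hat X_n}$ for all $n$, and the answers are independent and uniform.*

(b) *For any prior, the fraction of times at which $\hat X_n=X_n$ tends to $1-D\epsilon$ almost surely. If $D=2$ and $f$ has at most quadratic growth, then $E[f(X_n-\hat X_n)]\to\sum_k\mu_0(k)f(k)$.*

*Proof.* Let $p_n=\mu_v$. After the target moves, a vertex $x$ at distance $2k+1$ from $v$ has probability

$$(1-D\epsilon)\frac{\theta^k+(D-1)\theta^{k+1}}D=\frac{(1-D\epsilon)\theta^k}{Dq}.$$

The likelihood of naming the neighbor $v'$ is $q$ if $\operatorname{dist}(x,v')=2k$, and $q\theta$ if $\operatorname{dist}(x,v')=2k+2$. In both cases the joint probability is $\mu_{v'}(x)/D$. This proves (a).

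The half-distance $k_n=\operatorname{dist}(X_n,\hat X_n)/2$ evolves as $k_{n+1}=(k_n-\xi)_++\xi'$, with independent Bernoulli variables $\xi,\xi'$ of means $1/D$ and $\epsilon$. This chain is irreducible. By (a) it has a stationary law with mass $1-D\epsilon$ at zero, which gives the first part of (b).

For $D=2$, the chain $X_n-\hat X_n$ converges in law to $\mu_0$. Two copies of the recursion for $k_n$ driven by the same variables never move further apart. Comparison with a stationary copy therefore shows that $k_n^2$ is uniformly integrable. ∎

On the line we write

$$\eta=1-2\epsilon,\qquad g=\frac\epsilon\eta=\frac\theta{1-\theta},\qquad \mu(k)=\mu_0(k)=\eta\theta^{|k|}.$$

In case (a), $\hat X_{n-1}$ is a median of the law of $X_n$ given the earlier answers, so the follower is exactly probabilistic bisection. The entries of Table 1 are the Bayes losses of $\mu$. By (b), the follower attains them from any prior, so only lower bounds remain to be proved.

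## 3. Probability of Error and Channel Capacity

Call $n$ a *hit* if $\hat X_n=X_n$, and let $K_N$ be the number of hits before time $N$. Let $W_N$ be the number of wrong answers among the first $N$. Let $A_N$ be the number of $n<N$ at which the target approaches the estimate, meaning that $\operatorname{dist}(X_{n+1},\hat X_n)<\operatorname{dist}(X_n,\hat X_n)$.

Under the follower, $k_N-k_0=W_N-A_N$. So at a hit, every wrong answer has been offset by an approaching move of the target. The next lemma, a counting bound in the spirit of Berlekamp's [1], shows that no policy can do much better.

**Lemma 2.** *Under any policy, $E\big[\theta^{A_N-W_N}\,\mathbb 1\{\hat X_N=X_N\}\big]\le1$.*

*Proof.* Condition on $R$. A trajectory $x_0,\dots,x_N$ and answers $y_1,\dots,y_N$ have probability $p_0(x_0)D^{-N}q^N\theta^{W_N}$. Hence the expectation is at most

$$D^{-N}\sum_{y_1,\dots,y_N}\ \sum_{\text{trajectories ending at }\hat X_N}q^N\theta^{A_N}.$$

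Fixing the answers fixes all the estimates. Sum over $x_0,x_1,\dots,x_{N-1}$ in turn.

If $x_{n+1}\ne\hat X_n$, then exactly $D-1$ of the $D$ choices of $x_n$ make step $n$ an approaching move. The sum over $x_n$ then contributes $q(1+(D-1)\theta)=1$. If $x_{n+1}=\hat X_n$, it contributes $qD\theta\le1$. The inner sum is therefore at most one. ∎

**Theorem 1.** *For every $D\ge2$, every prior and every policy,*

$$\limsup_{N\to\infty}\frac{K_N}N\le(1-D\epsilon)_+\quad a.s.$$

*The follower attains this bound. If $\epsilon>1/D$, every policy has only finitely many hits almost surely.*

*Proof.* By Lemma 2, Markov's inequality and the Borel–Cantelli lemma, almost surely every sufficiently large hit $N$ satisfies

$$A_N\ge W_N-\frac{2\ln N}\Lambda=\epsilon N-o(N).\tag{1}$$

Given the entire past, step $n$ is an approaching move with probability $\mathbb 1\{\hat X_n\neq X_n\}/D$. The strong law for martingales gives $A_N=(N-K_N)/D+o(N)$ almost surely. Thus $K_N\le(1-D\epsilon)N+o(N)$ along the hits.

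If $D\epsilon>1$, this is impossible for large $N$, so there are finitely many hits. Otherwise the bound extends to all $N$, because $K_N$ is constant between hits. Lemma 1 gives attainment. ∎

The upper bound depends on the channel only through its capacity, $C=\ln(Dq)-\epsilon\Lambda$. Indeed, let $f(y|z)$ be any finite memoryless channel of capacity at most $C$, and let $f^*$ be its capacity-achieving output law. The proof of Lemma 2 gives

$$E\Big[(Dq)^N\theta^{A_N}\prod_{n\le N}\frac{f^*(Y_n)}{f(Y_n|Z_n)}\,\mathbb 1\{\hat X_N=X_N\}\Big]\le1.$$

Each $\ln(f(Y_n|Z_n)/f^*(Y_n))$ has conditional mean at most $C$, so again $A_N\ge\epsilon N-o(N)$ along the hits. No other channel of the same capacity allows better tracking.

## 4. Balanced Policies in 1 Dimension

From now on $D=2$, and estimates may be real numbers. Call a policy *balanced* if $P(Z_n=1\mid Y_1,\dots,Y_{n-1})=\frac12$ for all $n$. For our channel, this is the optimality condition of [8, Theorem 2]. Balanced policies all have the same entropy loss when the target is fixed and has a continuous prior. When the target moves, bisection is best among them for all even convex losses at once.

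**Theorem 2.** *Let $\epsilon<\frac12$ and let $\ell$ be even and convex. Every balanced policy satisfies*

$$\liminf_{N\to\infty}E[\ell(X_N-\hat X_N)]\ge\sum_k\mu(k)\ell(k).$$

*If $p_0=\mu$, the inequality holds for each $N$, and the follower started at $0$ gives equality.*

*Proof.* For $X\sim p$ with tail function $G(x)=P(X>x)$, let

$$J_p(u)=\int\big[\min(G(x),u)-uG(x)\big]\,dx .$$

This is the maximum of $\operatorname{Cov}(X,\phi)$ over random variables $\phi\in[0,1]$ of mean $u$. To see this, write $\operatorname{Cov}(X,\phi)=\int\operatorname{Cov}(\mathbb 1\{X>x\},\phi)\,dx$. Put $u_k=\epsilon\theta^k$ for $k\ge-1$, so that $u_{-1}=q=1-u_0$.

Let $p^-$ be the law after one move. Use the maximizer $\phi$ for $u_{k-1}$ when the step is $+\frac12$, and the maximizer for $u_k$ when it is $-\frac12$. For $k\geq0$ this gives

$$J_{p^-}(\theta^k/2)\ge\tfrac12J_p(u_{k-1})+\tfrac12J_p(u_k)+\tfrac14\eta\theta^k.$$

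A balanced question turns each tail probability $G$ of $p^-$ into a random variable of mean $G$ with values in $[2\epsilon G,2qG]$. By concavity of $\min(\cdot,u)$, the next posterior $p'$ satisfies

$$E[J_{p'}(u_k)]\ge qJ_{p^-}(\theta^{k+1}/2)+\epsilon J_{p^-}(\theta^k/2).$$

The same bounds hold after reflecting the line. Let $S_p(k)=J_p(u_k)+J_p(1-u_k)$, so that $S_p(-1)=S_p(0)$. For $k\ge0$ we obtain

$$E[S_{p'}(k)]\ge\tfrac\epsilon2S_p(k-1)+\tfrac12S_p(k)+\tfrac q2S_p(k+1)+\epsilon\eta\theta^k.\tag{2}$$

Direct summation gives $S_\mu(k)=2\epsilon\theta^k(k+1+g)$, which satisfies (2) with equality.

It follows that $\delta_n=S_\mu-E[S_{p_n}]$ satisfies $\delta_{n+1}\le Q\delta_n$. Here $Q$ is the kernel of the walk on $\{0,1,\dots\}$ that moves up with probability $q/2$ and, except at zero, down with probability $\epsilon/2$. If $p_0=\mu$, then $\delta_N\le0$. In general $\delta_N\le Q^NS_\mu\to0$ pointwise, because the walk is transient and $S_\mu(k)\to0$.

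For any $t\ge0$, any $k\geq 0$ and any estimate $a$, the variational description of $J_p$ gives

$$\sum_xp(x)(|x-a|-t)_+\ge S_p(k)-2u_kt.$$

Equality holds when $p=\mu$, $a=0$ and $k=\lfloor t\rfloor$. This proves the theorem for the losses $(|x|-t)_+$. Every even convex function is a constant plus a nonnegative mixture of these, and Fatou's lemma completes the proof. ∎

## 5. Optimality among All Policies in 1 Dimension

Unbalanced questions allow a policy to gamble. It may ask about a remote region, usually ruling that region out and occasionally making it much more likely. This defeats the proof of Theorem 2. We now construct potentials that are insensitive to such gambles.

### 5.1. A family of potentials

Let $\nu$ be a measure on $(0,1]$ with $0<\int\lambda^{1/4}d\nu(\lambda)<\infty$. Define the concave functions

$$\Phi(t)=\int\min(t,\lambda)\,d\nu(\lambda),\qquad\Theta(t)=\Phi(qt)+\Phi(\epsilon t),$$

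and let $c=\int\lambda\,d\nu(\lambda)$. For a distribution $p$ on a unit lattice, with finite second moment and largest mass $m$, set

$$U(p)=\sup_{s>0}\Big\{s\sum_x\Phi\big(p(x)/s\big)-cs\Big\}.\tag{3}$$

Sums of the form $\sum_x\min(p(x),\lambda)$ are familiar from converses in coding theory [13]. The supremum over the scale $s$ is what will remove the dependence on the question. For a nonnegative function $w$ on the lattice, put

$$\Delta(w)=\frac12\sum_x\Big[\Theta\big(w(x)+w(x+1)\big)-\Phi(w(x))-\Phi(w(x+1))\Big].$$

**Lemma 3.** (a) *The supremum in (3) is attained at some $s\ge m$. For this $s$ and $w=p/s$,*

$$\int\lambda\,\#\{x:w(x)\ge\lambda\}\,d\nu(\lambda)\ge c.\tag{4}$$

(b) *Whatever the question, the posterior $p'$ following $p$ satisfies $E[U(p')]\ge U(p)+s\Delta(w)$.*

(c) *Suppose that a loss $L$ and a constant $L^*$ satisfy, for every $p$,*

$$L(p)+s\Delta(w)\ge L^*.\tag{5}$$

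*Then every policy has $\sum_{n<N}E[L(p_n)]\ge NL^*-O(N^{1/3})$.*

*Proof.* Let $T=\sum_x\sqrt{p(x)}$. Then $\sum_x\min(p(x),\lambda)\le\min(1,T\sqrt\lambda)\le T^{1/2}\lambda^{1/4}$. So the expression in (3) is at most a constant times $T^{1/2}s^{1/4}$, minus $cs$. Maximizing over $s$ and bounding $T$ by the Cauchy–Schwarz inequality gives

$$0\le U(p)\le C_\nu\Big(1+\sum_xx^2p(x)\Big)^{1/3}.\tag{6}$$

The expression in (3) is concave in $s$ and tends to $-\infty$ as $s\to\infty$. Its left derivative is the left side of (4) minus $c$, which is nonnegative for $s\le m$. This proves (a).

For (b), write $t_x=w(x)+w(x+1)$. After the move, the site $x+\frac12$ has probability $st_x/2$. Let $f_y(x)\in[\epsilon,q]$ be the probability of answer $y$ given this site and the earlier answers. Let $P_y$ be the probability of $y$ given the earlier answers. Evaluate (3) for the new posterior $p'_y$ at the scale $s/(2P_y)$:

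$$P_yU(p'_y)\ge\frac s2\Big[\sum_x\Phi\big(t_xf_y(x)\big)-c\Big].$$

Since $f_1+f_2=1$, concavity gives $\Phi(tf_1)+\Phi(tf_2)\ge\Theta(t)$. Summing over $y$ proves (b).

Finally, (5) and (b) give $\sum_{n<N}E[L(p_n)]\ge NL^*+U(p_0)-E[U(p_N)]$. Now apply (6), with $E[X_N^2]=E[X_0^2]+N/4$. ∎

No question appears in (5), so it remains to prove an inequality about a single distribution. The next lemma bounds $\Delta(w)$ by the sizes of the level sets of $w$.

**Lemma 4.** *Let $\gamma(t)=\nu((\theta t,t])$, $M(t)=\#\{x:w(x)>t\}$ and $\bar w=\max w$. Then*

$$\Delta(w)\ge\int_0^{\bar w}\Big[\epsilon\gamma(t)-\big(M(t)-1\big)\frac{q\gamma(t/\theta)-\epsilon\gamma(t)}2\Big]dt.\tag{7}$$

*For $w(x)=\theta^{|x|}$ both sides are zero.*

*Proof.* Fix a site at which $w$ is maximal, and call it the mode. For each pair of adjacent sites, let $a$ be the value of $w$ at the site nearer to the mode, and $b$ the other value. Concavity gives $\Theta(a+b)\ge q\Theta(a/q)+\epsilon\Theta(b/\epsilon)$. Since $\Phi'(t)=\nu((t,\infty))$ almost everywhere,

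$$\begin{aligned}\Theta(a+b)-\Phi(a)-\Phi(b)&\ge\big[q\Phi(\theta a)-\epsilon\Phi(a)\big]-\big[q\Phi(b)-\epsilon\Phi(b/\theta)\big]\\&=\int_0^a\epsilon\gamma(t)\,dt-\int_0^bq\gamma(t/\theta)\,dt.\end{aligned}$$

The mode occurs twice as $a$. Every other site occurs once as $a$ and once as $b$. Summing gives (7). When $b=\theta a$, the concavity step is an equality and $\Theta(a+b)=\Phi(a)+\Phi(b)$. ∎

### 5.2. Absolute error, squared error and noise-free questions

Let $0=\ell_1\le\ell_2\le\cdots$ grow at most polynomially, and let $V(M)=\ell_1+\dots+\ell_M$. Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted masses of $p$. Define the *rank loss*

$$L(p)=\sum_i\ell_ip_{(i)}=\int_0^mV\big(\#\{x:p(x)>t\}\big)\,dt,\qquad L^*=L(\mu).$$

As in [8, Sec. 4.3], the best way to finish a search with noise-free questions about single sites is to check them in decreasing order of probability. The expected number of checks this would take is $1+L(p)$, with $\ell_i=i-1$.

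The distances from any real point to $M$ distinct sites sum to at least $\lfloor M^2/4\rfloor$. Their squares sum to at least $(M^3-M)/12$. Hence the absolute error of any estimate is at least the rank loss with $\ell_i=\lfloor i/2\rfloor$. Its squared error is at least the rank loss with $\ell_i=i(i-1)/4$. Both bounds are equalities for $\mu$ and the estimate $0$.

**Theorem 3.** *Every policy satisfies $\sum_{n<N}E[L(p_n)]\ge NL^*-O(N^{1/3})$ in each of the following cases:*

(i) *$\ell_i=\lfloor i/2\rfloor$ and $\epsilon\le1/6$;*

(ii) *$\ell_i=i-1$ and $\epsilon\le1/12$;*

(iii) *$\ell_i=i(i-1)/4$ and $\epsilon\le1/20$;*

(iv) *$\ell_2>0$, $\ell_i$ eventually lies between two positive powers of $i$, and $\epsilon$ is small enough, depending on $(\ell_i)$.*

*In particular, in the ranges (i)–(iii) the follower minimizes, among all policies, the long-run absolute error, number of noise-free questions and squared error respectively.*

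*Proof.* We verify (5). Set $v_0=\ell_2$ and $v_k=\ell_{2k+1}$ for $k\ge1$. Define

$$b_k=(1-\theta)\sum_{i\ge0}\theta^iv_{k+i}-L^*,\qquad d_k=V(2k+1)-2kv_k-L^*+2gb_{k+1}.$$

The $b_k$ are nondecreasing, and $b_0>0$ in each case below. Let $\nu$ have mass $2b_k/\eta$ at $\theta^k$, for $k\geq0$.

Call the interval $(\theta^{k+1},\theta^k)$ *level $k$*. On level $k$,

$$\epsilon\gamma(t)=2gb_{k+1},\qquad\frac{q\gamma(t/\theta)-\epsilon\gamma(t)}2=\frac{b_k-\theta b_{k+1}}{1-\theta}=v_k-L^*.$$

We have $\bar w\le1$ and $(L(p)-L^*)/s=\int_0^{\bar w}[V(M(t))-L^*M(t)]\,dt$. Writing $k(t)$ for the level of $t$, Lemma 4 gives

$$\frac{L(p)-L^*}s+\Delta(w)\ge\int_0^{\bar w}\big[B_{k(t)}(M(t))+d_{k(t)}\big]dt,\tag{8}$$

where

$$B_k(M)=V(M)-V(2k+1)-v_k(M-2k-1).$$

Since $\ell_{2k+1}\le v_k\le\ell_{2k+2}$, we have $B_k\ge0$.

For $p=\mu$ and $s=\eta$, (8) is an equality, its left side is zero, and $M(t)=2k(t)+1$. Therefore $\int_0^1d_{k(t)}\,dt=0$, and it suffices to prove

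$$\int_0^{\bar w}B_{k(t)}(M(t))\,dt\ge\int_{\bar w}^1d_{k(t)}\,dt.\tag{9}$$

Choose $j\ge0$ such that $d_k\le0$ for $k<j$. If $\bar w\ge\theta^j$, the right side of (9) is nonpositive and we are done.

Otherwise, (4) forces the level sets to be large. The counts $M_k=\#\{x:w(x)\ge\theta^k\}$ vanish for $k\le j$, so (4) reads

$$\sum_{k>j}\theta^kb_kM_k\ge\sum_{k\ge0}\theta^kb_k.\tag{10}$$

Fix $\rho>0$ and let $r_k=\sum_{i\ge2k+2}(\rho b_k-\ell_i+v_k)_+$. Level $k$ has length $(1-\theta)\theta^k$, and $M(t)\ge M_k$ there. Its contribution to the left side of (9) is thus at least its length times

$$\sum_{i=2k+2}^{M_k}(\ell_i-v_k)\ge\rho b_k(M_k-2k-1)-r_k,$$

where an empty sum is zero. Sum over $k>j$ and use (10). We see that (9) holds whenever

$$\rho\Big[\sum_{k\le j}\theta^kb_k-\sum_{k>j}2k\theta^kb_k\Big]\ge\sum_{k\ge j}\theta^k(d_k)_++\sum_{k>j}\theta^kr_k.\tag{11}$$

It remains to check (11).

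*Case (i).* Here $\theta\le1/5$ and $g\le1/4$. We find $L^*=2qg$, $b_0=q-\theta$, $b_k=k-\epsilon$ for $k\ge1$, and $d_k=k(1-k+2g)$. Only $d_1=2g$ is positive. Take $j=1$ and $\rho=1$, so that $r_k\le k(k-1)$. Since $b_0+\theta b_1=1-\theta$, condition (11) follows from

$$1-\theta\ge2g\theta+\sum_{k\ge2}(3k^2-k)\theta^k.$$

The left side decreases with $\epsilon$ and the right side increases. At $\epsilon=1/6$ they equal $0.8$ and $0.79375$.

*Case (ii).* Here $\theta\le1/11$ and $g\le1/10$. We find $L^*=4qg-\epsilon$, $b_0=q-\theta$, $b_k=2k-\epsilon$ for $k\ge1$, and $d_k=k-2k^2+(4k+1)g$. Only $d_0=g$ is positive. Take $j=0$ and $\rho=\frac12$, so that $r_k\le k(k-1)/2$. Condition (11) follows from

$$\frac{q-\theta}2\ge g+\sum_{k\ge1}\Big(2k^2+\frac{k(k-1)}2\Big)\theta^k.$$

Again it is enough to check the endpoint. At $\epsilon=1/12$ the left side exceeds $0.41$ and the right side is $0.375$.

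*Case (iii).* Here $\theta\le1/19$ and $g\le1/18$. We find $L^*=2g(1+g)$, $b_0=(1-\theta-g)/2$ and $d_0=g(1+g)$. For $k\ge1$,

$$b_k=k^2+\tfrac k2+\big(2k-\tfrac12\big)g\le\tfrac53k^2,\qquad d_k\le-\tfrac13k(4k^2-1)+2gb_{k+1}<0.$$

Take $j=0$ and $\rho=\frac12$. Since $\ell_{2k+1+i}-v_k\ge ik$, we have $r_k\le(\rho b_k)^2/(2k)\le\frac{25}{72}k^3$. Condition (11) follows from

$$\frac{1-\theta-g}4\ge g(1+g)+\frac{145}{72}\sum_{k\ge1}k^3\theta^k.$$

At the endpoint $\epsilon=1/20$ the left side exceeds $0.222$ and the right side is less than $0.219$.

*Case (iv).* Take $j=0$ and $\rho=1$. As $\epsilon\to0$ we have $L^*\to0$, $b_0\to\ell_2$ and $d_0\to0$. Meanwhile $b_k$, $(d_k)_+$ and $r_k$ stay below a fixed polynomial in $k$. The two sides of (11) therefore tend to $\ell_2$ and $0$. ∎

### 5.3. Entropy loss

We return to the loss of [8], $H(p)=-\sum_xp(x)\ln p(x)$. It is not a rank loss, and we use a measure $\nu$ with both atoms and a density. Let $\kappa=2\epsilon q\Lambda/\eta$, so that $H(\mu)=\kappa-\ln\eta$.

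**Theorem 4.** *There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every policy satisfies*

$$\sum_{n<N}E[H(p_n)]\ge NH(\mu)-O(N^{1/3}).$$

*The follower attains the long-run average $H(\mu)$.*

*Proof.* Attainment follows from $E[H(p_n)]\le E[-\ln\mu(X_n-\hat X_n)]$ and Lemma 1(b).

For the lower bound, set $\alpha=2/(\eta\Lambda)$ and $\beta=1-1/(4\Lambda)$. Let $\nu=\nu_1+\nu_2+\nu_3$ on $(0,1]$, where

$$d\nu_1=\beta\,\frac{d\lambda}\lambda,\qquad\nu_2=\frac14\sum_{k\ge0}\delta_{\theta^k},\qquad d\nu_3=\alpha\ln\frac1\lambda\,\frac{d\lambda}\lambda.$$

We verify (5). Write $H=H(p)$ and

$$\bar y=\sum_xp(x)\ln\frac1{w(x)}=H+\ln s.$$

Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $p$.

*The case $s=m$.* For $t=e^{-y}<1$ we have $\gamma(t)=2(y+q\Lambda)/\eta$. Also, for almost every such $t$,

$$\gamma(t/\theta)=\frac{2(y-\epsilon\Lambda)}\eta+\chi(y)\mathbb 1\{y<\Lambda\},\qquad\chi(y)=\frac14+\beta y+\frac{\alpha y^2}2-\frac{2(y-\epsilon\Lambda)}\eta.$$

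The function $\chi$ is convex, with $\chi(0)>0$ and $\chi(\Lambda)=0$. By dominated convergence, $\int_0^\Lambda\chi(y)e^{-y}dy\to\frac14+1-2<0$. So for small $\epsilon$, $\chi$ changes sign once in $(0,\Lambda)$, from positive to negative. Hence $\int_z^\Lambda\chi(y)e^{-y}dy\le0$ for every $z\in[0,\Lambda]$.

It follows that, for $a\le1$,

$$\int_0^a\frac{q\gamma(t/\theta)-\epsilon\gamma(t)}2\,dt\le\int_0^a\Big(\ln\frac1t-\kappa\Big)dt=a\Big(\ln\frac1a+1-\kappa\Big).$$

In addition, $\int_0^1\epsilon\gamma(t)\,dt=2g+\kappa$. Since $\bar w=1$, Lemma 4 gives

$$s\Delta(w)\ge m(2g+\kappa)-\bar y-(1-m)(1-\kappa).$$

Using $\bar y=H+\ln m$ and $1+2g=1/\eta$, we conclude that

$$H+s\Delta(w)\ge H(\mu)+\Big(\frac m\eta-1-\ln\frac m\eta\Big)\ge H(\mu).$$

*The case $s>m$.* We first show that $H$ is bounded away from zero. For $a=e^{-y}<1$,

$$\int_{(0,a]}\lambda\,d\nu\le a\Big[1+\alpha(y+1)+\frac{\theta+y/\Lambda}{4(1-\theta)}\Big].$$

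Here the last term uses $\min(1,e^{y-\Lambda})\le\theta+y/\Lambda$. Every $w(x)$ is less than one, so (4) yields $cs\le1+o(1)(1+\bar y)$. Now $c\to\frac54$ and $\bar y\le H+s$, so $s\le\frac45+o(1)(1+H)$. Since $H\ge1-m>1-s$, for small $\epsilon$ we obtain

$$H\ge\tfrac16,\qquad1+\bar y=O(H).\tag{12}$$

The quantity $\Delta$ is linear in $\nu$, and we bound its three parts $\Delta_1,\Delta_2,\Delta_3$ separately.

For $\nu_1$, we have $\Phi(t)\ge\beta t(1-\ln t)$, with equality for $t\le1$. With $\varphi(t)=-t\ln t$, this gives

$$s\Delta_1\ge\beta\Big[\frac12\sum_x\varphi\big(p(x)+p(x+1)\big)-H\Big].$$

The sum is the total entropy of the two partitions of the lattice into adjacent pairs. These partitions jointly determine the site, so the sum is at least $H$. Thus $s\Delta_1\ge-H/2$.

For $\nu_2$, we have $\gamma(t)=\gamma(t/\theta)=\frac14$ for $t<1$. Lemma 4 gives $s\Delta_2\ge-(1-m)/8\ge-H/8$.

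For $\nu_3$, use $\Theta(a+b)\ge\frac12\Theta(2a)+\frac12\Theta(2b)$ together with

$$\min(a,\lambda)-\tfrac12\min(2qa,\lambda)-\tfrac12\min(2\epsilon a,\lambda)\le\tfrac\lambda2\,\mathbb 1\{\lambda\le2a\}.$$

For $a\le1$, the $\nu_3$-integral of the right side is at most $\alpha a(1+\ln(1/a))$. Hence $s\Delta_3\ge-\alpha(1+\bar y)$.

Adding the three bounds and using (12),

$$H+s\Delta(w)\ge\big(\tfrac38-o(1)\big)H\ge\tfrac1{16}-o(1).$$

Since $H(\mu)\to0$, this proves (5) for small $\epsilon$. ∎

## 6. Conclusion

Twenty questions with a randomly walking target has an exact solution under the probability of error, on every regular tree and at every noise level. The optimal policy stores a single vertex. On the line it is probabilistic bisection, and it is the best balanced policy for every even convex loss. At low noise it is optimal among all policies for entropy, squared error and the number of noise-free questions simultaneously. These are the loss studied in [8] and the two alternatives proposed there.

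Theorems 3 and 4 do not cover all noise levels. Their ranges come from our choice of potentials, and we have not computed $\epsilon_0$. We do not know whether bisection remains optimal for these losses up to $\epsilon=\frac12$. For absolute and squared error, Theorem 2 shows that any better policy would have to ask unbalanced questions, and so give up some of the capacity of the channel.
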